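\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Simplex}{\triangle}
\newcommand{\FilledSimplex}{\blacktriangle}
\newcommand{\LOneBall}{\blacklozenge}
\newcommand{\id}{\mathbf{I}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Short Proof of the Equivalence between\\ the Lasso and Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{\textsf{Abstract.}}
Jaggi proved that a suitable translation of the data turns a support vector machine (SVM) into a Lasso problem with the same optimal solutions. We give a proof of this theorem in a few lines, for the same Lasso instance and under the same hypotheses. The Cauchy--Schwarz inequality shows that every original datapoint has a negative inner product with every translated one. Expanding one square then shows that a Lasso candidate outside the simplex is strictly worse than any point of the simplex that lies above it coordinatewise.

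We also observe that the translation cannot be shortened in general, and that the separating vector used to define it is unnecessary if a constant may be added to the objective.
\end{abstract}

\section{Introduction}

The support vector machine \cite{CV95} was designed for classification, and the Lasso \cite{Tib96} for sparse regression. Jaggi \cite{Jag14} discovered that their training problems reduce to each other, so that algorithms and structural results can be exchanged between them. One reduction is a change of variables. The other is the main theorem of \cite{Jag14}, and the purpose of this note is to simplify its proof.

\paragraph{Support Vector Machines.}
An SVM instance is a matrix $A\in\R^{d\times n}$ with one column per datapoint. The training problem, in dual form, asks for a shortest convex combination of the columns:
\begin{equation}\label{eq:svm}
  \min_{x\in\Simplex}\ \norm{Ax}^2 ,
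\end{equation}
where $\Simplex$ denotes the unit simplex.

\paragraph{Lasso.}
A Lasso instance consists of a matrix $A\in\R^{d\times n}$ and a vector $b\in\R^d$. The training problem is least squares over the $\ell_1$-unit-ball $\LOneBall$:
\begin{equation}\label{eq:lasso}
  \min_{x\in\LOneBall}\ \norm{Ax-b}^2 .
\end{equation}

\paragraph{The Equivalence.}
To turn \eqref{eq:svm} into \eqref{eq:lasso}, one has to enlarge the domain from $\Simplex$ to $\LOneBall$ without creating new optima. Theorem~3 of \cite{Jag14} states that an explicit translation of the data achieves this. The proof there moves a candidate into the simplex in two stages, flipping its negative signs and then rescaling it. Each stage has its own proposition, and both rest on a lemma about inner products, which in turn is derived from a lemma about two circular cones with complementary angles.

We reach the simplex in one step, and expand the objective around the point of arrival. At that point the residual is a convex combination of the original datapoints. It therefore suffices to know the signs of the inner products between original and translated datapoints, and these take one line to determine. The proof, given in Section~\ref{sec:hard}, uses no auxiliary result other than the Cauchy--Schwarz inequality.

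\paragraph{Related Work.}
The construction and the theorem are due to Jaggi \cite{Jag14}, whose proof is the only earlier one that we know of. The idea of improving a candidate by increasing its coordinates is present in both stages of that proof, and our inequality~\eqref{eq:sign} is a special case of \cite[Lemma~8]{Jag14}. What we add is a direct derivation of this special case, and the observation that nothing more is needed. Our expansion of the square is an instance of the usual first-order bound for convex functions \cite[Section~3.1.3]{BV04}.

The easier reduction, from the Lasso to the SVM, is traced in \cite{Jag14} to \cite{GC05}. Zhou et al.\ \cite{ZCS14} extend this direction to the Elastic Net. Ala\'iz and Suykens \cite{AS17} use the equivalence to design sparser SVMs, and refer to \cite{Jag14} for its proof. The device of appending a constant row, which we use only in Section~\ref{sec:nosep}, is classical. It appears, for example, in the reduction of least distance programming to non-negative least squares \cite[Chapter~23]{LH74}.

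\paragraph{Notation.}
We keep the symbols of \cite{Jag14}:
\begin{align*}
\Simplex &:= \{x\in\R^n \mid x\ge\zero,\ \one^Tx=1\},\\
\FilledSimplex &:= \{x\in\R^n \mid x\ge\zero,\ \one^Tx\le1\},\\
\LOneBall &:= \{x\in\R^n \mid \norm{x}_1\le1\}.
\end{align*}
Here $\one$ is the all-ones vector. Inequalities between vectors and the absolute value $|x|$ are understood coordinatewise. We write $\norm{\cdot}$ for the Euclidean norm, $\unit_i$ for the $i$-th standard basis vector, and $A_i$ for the $i$-th column of $A$.

\section{Support Vector Machines and Separation}

For examples $X_i$ with labels $y_i\in\{\pm1\}$, the hard-margin SVM is problem~\eqref{eq:svm} with columns $A_i=y_iX_i$. The reduction to the Lasso starts from a classifier with some positive margin, which need not be the best one.

\begin{definition}[\cite{Jag14}]\label{def:sep}
A non-zero $w\in\R^d$ is \emph{$\sigma$-weakly-separating} for $A$ if $A_i^Tw\ge\sigma\norm{w}$ for every $i$.
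\end{definition}

\paragraph{Soft-Margin SVMs.}
The dual of the $\ell_2$-loss soft-margin SVM with parameter $C>0$ is also of the form~\eqref{eq:svm}, see \cite{KSBM00} and \cite[Section~2.2]{Jag14}. As noted in the latter, its columns
\[
A_i=\begin{pmatrix}y_iX_i\\ \unit_i/\sqrt{C}\end{pmatrix}
\qquad\text{and the vector}\qquad
w=\begin{pmatrix}\zero\\ \one\end{pmatrix}
\]
satisfy Definition~\ref{def:sep} with $\sigma=1/\sqrt{nC}$, whatever the data. These interpretations explain where the theorem applies, and play no role in its proof.

\section{The Equivalence}

The first two subsections recall the easy parts of the equivalence from \cite{Jag14}. The third contains the new proof.

\subsection{Warm-Up: Translations over the Simplex}

Translating the columns of a matrix $A$ by a vector $b$ translates all their convex combinations by $b$. Indeed, $\one^Tz=1$ gives
\begin{equation}\label{eq:translate}
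(A+b\one^T)z-b=Az \qquad\text{for all } z\in\Simplex .
\end{equation}

\subsection{(Lasso $\preceq$ SVM): Doubling the Columns}

Let $(A,b)$ be a Lasso instance. The ball $\LOneBall$ is the convex hull of the vectors $\pm\unit_i$, so $z\mapsto x:=(\id_n\,|\,{-\id_n})z$ maps the simplex of $\R^{2n}$ onto $\LOneBall$. For such a pair $z,x$ we have
\[
\big((A\,|\,{-A})-b\one^T\big)z=Ax-b .
\]
Thus the SVM with matrix $(A\,|\,{-A})-b\one^T$ takes the same objective values as the Lasso, and its optimal solutions are mapped onto those of the Lasso.

\subsection{(SVM $\preceq$ Lasso): Moving Up into the Simplex}\label{sec:hard}

\paragraph{The Lasso Instance.}
Let $A$ be an SVM instance, let $w$ be $\sigma$-weakly-separating for $A$ with $\sigma>0$, and let $D>\max_i\norm{A_i}$. Jaggi's Lasso instance is
\begin{equation}\label{eq:instance}
\tilde b:=-\frac{D^2}{\sigma}\,\frac{w}{\norm{w}},
\qquad
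\tilde A:=A+\tilde b\one^T .
\end{equation}

\paragraph{Geometric Intuition.}
The translation carries the datapoints so far in the direction $-w$ that each translated point makes an obtuse angle with each original point. At a point $z\in\Simplex$, the gradient of the Lasso objective is $2\tilde A^TAz$, so all its entries are negative. By convexity, lowering coordinates of $z$ makes the objective worse. But every point of $\LOneBall$ is obtained by lowering coordinates of some point of $\Simplex$.

\paragraph{Correctness of the Reduction.}
The following is \cite[Theorem~3]{Jag14}, including the strict improvement outside the simplex that is established in its proof.

\begin{theorem}\label{thm:main}
Let $(\tilde A,\tilde b)$ be given by~\eqref{eq:instance}. For every $x\in\LOneBall$ there is a $z\in\Simplex$ such that
\[
\norm{Az}^2\ =\ \norm{\tilde Az-\tilde b}^2\ \le\ \norm{\tilde Ax-\tilde b}^2 ,
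\]
with strict inequality if $x\notin\Simplex$. In fact, every $z\in\Simplex$ with $z\ge x$ has this property.
\end{theorem}

\begin{proof}
By Cauchy--Schwarz and Definition~\ref{def:sep},
\begin{equation}\label{eq:sign}
A_i^T\tilde A_j\ =\ A_i^TA_j+A_i^T\tilde b\ <\ D^2-D^2\ =\ 0
\qquad\text{for all } i,j .
\end{equation}
Take any $z\in\Simplex$ with $z\ge x$, for instance $z=|x|+(1-\norm{x}_1)\unit_1$. Then $\tilde Az-\tilde b=Az$ by~\eqref{eq:translate}, and therefore
\[
\norm{\tilde Ax-\tilde b}^2
\ =\ \norm{Az+\tilde A(x-z)}^2
\ \ge\ \norm{Az}^2+2\sum_{i,j}
\underbrace{z_i}_{\ge0}\,\underbrace{(A_i^T\tilde A_j)}_{<0}\,\underbrace{(x_j-z_j)}_{\le0}
\ \ge\ \norm{Az}^2 .
\]
If $x\notin\Simplex$, then $x_j<z_j$ for some $j$. As $z_i>0$ for some $i$, the last inequality is then strict.
\end{proof}

By the theorem, all minimizers of the Lasso instance lie in $\Simplex$, and by~\eqref{eq:translate} the two objectives agree there. The SVM and the Lasso thus have the same optimal value and the same optimal solutions. This completes the proof of the equivalence.

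\section{Implications \& Remarks}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Flipping and Scaling}

For $x\ne\zero$, the original proof arrives at the point $z=|x|/\norm{x}_1$, which has the same support as $x$. Since $z\ge x$, this choice is covered by Theorem~\ref{thm:main}.

The intermediate statements on flipping and scaling can be recovered too. For $z\in\FilledSimplex$, the residual $\tilde Az-\tilde b=Az-(1-\one^Tz)\tilde b$ is a convex combination of $A_1,\dots,A_n$ and $-\tilde b$. Each of these vectors has a negative inner product with $\tilde A_j$, by~\eqref{eq:sign} and the identity $-\tilde b^T\tilde A_j=A_j^T\tilde A_j-\norm{\tilde A_j}^2$. Hence $(\tilde Az-\tilde b)^T\tilde A_j<0$ for all $j$, which is equivalent to \cite[Lemma~8]{Jag14}. Expanding the square around $z$ as before, we see that $z$ is strictly better than every $x\ne z$ with $x\le z$. Flipping negative signs and scaling up a non-zero vector \cite[Propositions~4 and~5]{Jag14} are both moves of this kind.

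\subsection{The Length of the Translation}

The length $D^2/\sigma$ in~\eqref{eq:instance} is what makes the two bounds in~\eqref{eq:sign} cancel. No smaller length works for all instances with given parameters $0<\sigma<D$. To see this, let $0\le t<D^2/\sigma$, and choose $\rho$ with $\max\{\sigma^2,t\sigma\}<\rho^2<D^2$. Consider the single datapoint $A_1=(\sigma,\sqrt{\rho^2-\sigma^2})^T$, together with $w=\unit_1$ and $\tilde b=-tw$. The Lasso objective $x\mapsto\norm{(A_1+\tilde b)x-\tilde b}^2$ on $[-1,1]$ has derivative
\[
2A_1^T(A_1+\tilde b)=2(\rho^2-t\sigma)>0
\]
at $x=1$. So the only point of the simplex is not optimal for the Lasso.

\subsection{A Reduction without a Separating Vector}\label{sec:nosep}

For a hard-margin SVM, a vector of positive margin has to be computed first, and none exists if the origin lies in the convex hull of the columns. One extra row removes this requirement, at the price of a known shift of the objective.

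\begin{corollary}
Let $A\in\R^{d\times n}$ be arbitrary, and let $D>\max_i\norm{A_i}$. The Lasso instance
\[
\tilde A=\begin{pmatrix}A\\ D\one^T\end{pmatrix},
\qquad
\tilde b=\begin{pmatrix}\zero\\ 2D\end{pmatrix}
\]
has the same optimal solutions as the SVM~\eqref{eq:svm}, and its optimal value is larger by $D^2$.
\end{corollary}

\begin{proof}
Append the row $-D\one^T$ to $A$. This adds $D^2$ to the SVM objective at every point of $\Simplex$. The new columns are shorter than $\sqrt2\,D$, and $-\unit_{d+1}$ is $D$-weakly-separating for them. With these parameters, \eqref{eq:instance} is the stated instance, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusions}

Jaggi's reduction from the SVM to the Lasso rests on two facts: the matrix $A^T\tilde A$ has only negative entries, and every point of the $\ell_1$-ball lies below a point of the simplex. Each can be checked in one line, and expanding a square combines them into the full theorem.

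\end{document}
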